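# The Number of Contexts Needed to Decide Probabilistic Relatedness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geiger and Heckerman proved, for strictly positive binary distributions, that two variables are disconnected in a minimal Bayesian network exactly when they are independent in every context. They conjectured that neither restriction is needed. We prove the equivalence for all distributions on finite domains, in a stronger form that examines only a fixed list of contexts of nearly minimal exponential growth. When there are $m$ other variables with $k$ values each, the original definition involves $(2^k-1)^m$ contexts. We show that $C_k(2k)^m$ of them suffice, where $C_k$ depends only on $k$, and that more than $(2k-2)^m$ are needed even for strictly positive distributions. For $k=2$ and for every sufficiently large even $k$, we find the exact growth rate: the shortest list has $\big(2k(k+1)/(k+2)+o(1)\big)^m$ members as $m\to\infty$.**

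***Index Terms*—Bayesian networks, conditional independence, hitting sets.**

## I. INTRODUCTION

A Bayesian network that is elicited from an expert is easier to build when it falls into separate pieces. An expert, however, does not judge the connectivity of a graph. The expert judges whether one variable has a bearing on another in a given context. We therefore need to know which such judgments, and how many, justify placing two variables in different pieces.

Consider an example from [2]. Let $x$ and $y$ be independent fair coins, and let $u$ record both outcomes. The network $x\to u\leftarrow y$ is minimal, although $x$ and $y$ are independent both marginally and given any value of $u$. The connection shows only in a disjunctive context, such as "$u$ is two heads or two tails."

Geiger and Heckerman [3] accordingly call $x$ and $y$ *unrelated* if they remain independent whenever each other variable is restricted to a subset of its values. Their main theorem states that, for strictly positive binary distributions, unrelated means the same as disconnected. They also prove this for three variables with arbitrary finite domains, and conjecture it in general. Regular Gaussian distributions are treated in [2], and Peña *et al.* [11] identify relevant variables under additional independence axioms.

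In this paper, we prove the conjecture for finite domains and show that most contexts can then be discarded. Suppose the other variables have $k_1,\dots,k_m$ values, and let $T$ be the length of the shortest list of contexts for which the equivalence holds in every distribution. The definition in [3] uses $\prod(2^{k_i}-1)$ contexts, and interpolation reduces this number to $\prod k_i(k_i+1)/2$. We prove that

$$\prod_{i=1}^m(2k_i-2)\;<\;T\;\le\;C\prod_{i=1}^m 2k_i, \tag{1}$$

where $C$ depends only on the largest $k_i$. When all $k_i$ equal $k$, we determine the exponential growth rate in $m$ to within $O(1/k)$. We determine it exactly when $k=2$ or $k$ is even and sufficiently large.

The conjecture itself follows quickly from a matrix form of the criterion of Shpilka and Volkovich [14] for factoring multilinear polynomials. An analogous fact is known for entangled quantum states [16]. Our main work is the count. Small test sets for families of polynomials usually come from a dimension argument [6], which needs points with many possible coordinate values. Contexts have coordinates 0 and 1 only, and a dependence may be visible in an exponentially small fraction of them. We show that dependences which are rarely visible have few patterns of visibility, so that a random list detects them all. The scheme of counting by weight and then sampling is familiar from Karger's work on graph cuts [8].

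Section II gives the definitions. Section III expresses connectedness through polynomials. Section IV proves the lower bound and compares alternative kinds of context. Section V proves the equivalence for short lists, with one lemma deferred to the Appendix.

## II. BAYESIAN NETWORKS AND CONTEXTS

Let $p$ be a distribution of $U=\{x,y,u_1,\dots,u_m\}$, where $m\ge1$ and all domains are finite. Variable $u_i$ takes values in $[k_i]=\{1,\dots,k_i\}$, with $k_i\ge2$. We write $K_J=\prod_{i\in J}k_i$ and $K=K_{[m]}$. Zero probabilities are allowed.

A Bayesian network of $p$ is obtained by ordering $U$ and giving each variable a set of parents among its predecessors, conditional on which it is independent of the other predecessors [10]. The network is *minimal* if no parent set can be replaced by a proper subset. Two nodes are *disconnected* if no path joins them when directions are ignored. The following result requires neither positivity nor binary domains.

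*Theorem 1 [3, Theorems 3 and 4]:* Variables $x$ and $y$ are disconnected in some minimal network of $p$ iff they are disconnected in every one, iff $U$ splits into two marginally independent sets, one containing $x$ and the other containing $y$.

A *finding* for $u_i$ is a nonempty set $V_i\subseteq[k_i]$. The finding $[k_i]$ leaves $u_i$ unobserved. A *context* is a tuple $V=(V_1,\dots,V_m)$ of findings. We say that $x$ and $y$ are *independent in $V$* if the matrix with entries

$$p(x=\mathbf x,\ y=\mathbf y,\ u_1\in V_1,\dots,u_m\in V_m)$$

has rank at most one. This includes contexts of probability zero. They are *unrelated* if they are independent in every context.

*Definition:* A set $H$ of contexts is *decisive* if, for all finite domains of $x$ and $y$ and every $p$, the two variables are disconnected iff they are independent in every context of $H$. The smallest size of a decisive set is $T=T(k_1,\dots,k_m)$.

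The *zero pattern* of a list of polynomials at a point records which of them vanish there.

*Theorem 2 [5], [13]:* A list of $N$ complex polynomials of degree at most $d$ in $q$ variables has at most $(1+Nd)^q$ zero patterns.

## III. CONNECTEDNESS IN TERMS OF POLYNOMIALS

Associate with $u_i$ a vector of indeterminates $w_i=(w_{i1},\dots,w_{ik_i})$. A *multilinear form* is a polynomial that is homogeneous of degree one in each $w_i$. These forms make up a space of dimension $K$. Define a matrix of such forms by

$$M_{\mathbf x\mathbf y}(w)=\sum_{\mathbf u}p(\mathbf x,\mathbf y,\mathbf u)\prod_i w_{i\mathbf u_i}.$$

We identify a finding with its indicator vector, so that $M(V)$ is the matrix of Section II. The next lemma is the factoring criterion of [14] in the form we need.

*Lemma 3:* Variables $x$ and $y$ are disconnected iff every $2\times2$ minor of $M$ is the zero polynomial.

*Proof:* An independent split gives $M_{\mathbf x\mathbf y}=f_{\mathbf x}g_{\mathbf y}$, so the minors vanish.

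Conversely, suppose they vanish. Divide a nonzero column of $M$ by the greatest common divisor of its entries, obtaining a vector $f$. Every column is a multiple of $f$ by a rational function, and unique factorization makes the multiplier a polynomial. Thus $M_{\mathbf x\mathbf y}=f_{\mathbf x}g_{\mathbf y}$ with polynomial factors.

Factors of a nonzero polynomial that is homogeneous in $w_i$ are homogeneous in $w_i$, and their degrees add. Hence there is a set $J\subseteq[m]$ such that all nonzero $f_{\mathbf x}$ are multilinear forms in $(w_i)_{i\in J}$ and all nonzero $g_{\mathbf y}$ are multilinear forms in the other vectors. Comparing coefficients, $p$ is a function of $(x,u_J)$ times a function of the remaining variables. These two sets are therefore independent, and Theorem 1 applies. □

Let $\mathcal Q$ be the space of complex polynomials that are homogeneous of degree two in each $w_i$. From now on, a *minor* means any member of $\mathcal Q$ of the form $A_1A_2-A_3A_4$, where the $A_j$ are complex multilinear forms. The Zariski closure $\mathcal D$ of the set of minors is an irreducible cone of dimension at most $4K$. By Lemma 3, a set of contexts is decisive if no nonzero minor vanishes on all of it.

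*Theorem 4:* In every distribution on finite domains, $x$ and $y$ are unrelated iff they are disconnected. Moreover, the contexts with $|V_i|\le2$ for all $i$ form a decisive set.

*Proof:* A quadratic form is determined by its values at findings of sizes one and two. Applying this to one vector at a time, a member of $\mathcal Q$ that vanishes on the stated contexts is zero. The result follows from Lemma 3. □

## IV. ALTERNATIVE LISTS OF CONTEXTS

We next ask how far the list of Theorem 4 could be shortened. Put

$$\lambda(k)=\frac{k\binom{k+1}{2}}{\lfloor (k+1)^2/4\rfloor}=
\begin{cases}2k-2+\dfrac{4}{k+2},&k\text{ even},\\[2mm] 2k-2+\dfrac{2}{k+1},&k\text{ odd}.\end{cases}$$

For a single vector with coordinates $w_1,\dots,w_k$, set $w_0=0$. We call the $\binom{k+1}2$ linear forms $w_b-w_a$, $0\le a<b\le k$, the *differences*. The next proof combines the complement property of phase retrieval [1] with Plotkin's averaging argument.

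*Theorem 5:* We have $T\ge\prod\lambda(k_i)$. The bound holds even if the equivalence is required only for strictly positive distributions in which $x$ and $y$ are binary.

*Proof:* Let $F$ and $G$ be nonzero real multilinear forms with coefficients $F_{\mathbf u}$ and $G_{\mathbf u}$. For $\mathbf x,\mathbf y\in\{-1,1\}$ and small $\delta>0$,

$$p(\mathbf x,\mathbf y,\mathbf u)=\frac{1+\delta\,\mathbf xF_{\mathbf u}+\delta\,\mathbf yG_{\mathbf u}}{4K} \tag{2}$$

is a strictly positive distribution with $\det M=-\delta^2FG/(4K^2)$. By Lemma 3, $x$ and $y$ are connected. Hence $FG$ cannot vanish on a decisive set $H$.

It follows that $F$ is nonzero on at least $K$ members of $H$. Otherwise, we could choose $G\neq0$ vanishing on all those members.

Now let $F=\prod\ell_i(w_i)$, where the $\ell_i$ are independent, uniformly chosen differences. For each context $V$,

$$\Pr[F(V)\ne0]=\prod_i\frac{|V_i|\,(k_i+1-|V_i|)}{\binom{k_i+1}2}\le\prod_i\frac{k_i}{\lambda(k_i)}.$$

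Summing over $V\in H$ gives $K\le|H|\prod k_i/\lambda(k_i)$. □

Since $\lambda(2)=3$, none of the $3^m$ contexts can be omitted in the binary case. The first definition considered in [3] allows each variable only to be fixed or unobserved, and so uses $\prod(k_i+1)$ contexts. Because $\lambda(k)>k+1$ for $k\ge3$, no list of that length is decisive once some $u_i$ is nonbinary.

Another alternative is *virtual evidence* [10], which multiplies $p$ by a positive likelihood $w_{i\mathbf u_i}$ for each $u_i$. The resulting table of $x$ and $y$ is proportional to $M(w)$. Here the usual dimension argument [6] works.

*Theorem 6:* If contexts are replaced by virtual evidence, the shortest decisive list has between $2K-1$ and $4K$ members.

*Proof:* Given at most $2K-2$ points, choose $F\ne0$ vanishing on up to $K-1$ of them and $G\ne0$ vanishing on the rest. Then (2) shows that the list is not decisive.

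For the upper bound, consider a closed cone in $\mathcal Q$ of positive dimension. Choose a nonzero member of each irreducible component, and a positive point at which none of them vanishes. Requiring vanishing at this point lowers the dimension of the cone. Starting from $\mathcal D$, at most $4K$ steps leave $\{0\}$. □

Thus, for large domains, ordinary contexts cost a factor of roughly $2^m$ more than virtual evidence, at the least. We now show that, for bounded domain sizes, they cost at most a constant times this factor.

## V. PROOF OF EQUIVALENCE FOR SHORT LISTS

We first choose the findings from which contexts will be drawn. Given a family $\mathcal F$ of findings for a $k$-valued variable and a linear space $W$ of complex quadratic forms, let $\operatorname{supp}W$ be the set of findings in $\mathcal F$ at which some member of $W$ is nonzero.

*Definition:* The family $\mathcal F$ is *adequate with weight $\omega$* if

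1. no nonzero quadratic form vanishes on all of $\mathcal F$; and
2. every linear space $W$ of quadratic forms, all of rank at most 8, satisfies
$$\omega\,|\operatorname{supp}W|\ge\min(\dim W,k). \tag{3}$$

Its *cost* is $\omega|\mathcal F|$.

The next lemma is an estimate of generalized Hamming weights [15], proved by the footprint method [4].

*Lemma 7:* The family of all findings is adequate with weight $k/2^{k-1}$, and hence with cost $2k(1-2^{-k})$.

*Proof:* Condition 1 was noted in Theorem 4. For (3), we may assume $1\le d=\dim W\le k$. Replace each $w_a^2$ by $w_a$, and order monomials by degree and then lexicographically. The space $W$ has $d$ distinct leading monomials, which we view as subsets of $[k]$ of size one or two.

Suppose $X\subseteq[k]$ contains the leading set $e$ of some $f\in W$. The function $f\prod_{a\in X\setminus e}w_a$ on $\{0,1\}^k$ vanishes outside $\operatorname{supp}W$ and has leading set $X$. These functions are linearly independent for distinct $X$. It therefore suffices to show that a fraction at least $d/(2k)$ of all sets $X$ contain a leading set.

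The fraction is at least $1/2$ if the leading sets include a singleton, a triangle, or a path with three edges. Otherwise, they form vertex-disjoint stars with $d_1,d_2,\dots$ edges, and $d\le k-1$. Since $(1+s)(1+t)/4\le(1+st)/2$ for $s,t\in[0,1]$, the fraction is

$$1-\prod_j\frac{1+2^{-d_j}}2\ \ge\ \frac{1-2^{-d}}2\ \ge\ \frac d{2(d+1)}\ \ge\ \frac d{2k}.\qquad\square$$

*Lemma 8:* Let $s=\lfloor k/2\rfloor$ and $s'=k+1-s$. For all sufficiently large $k$, the findings of sizes $s$ and $s'$ form an adequate family of cost $k\binom{k+1}2/(ss')$.

The Appendix contains the proof. For each $k$, fix the cheaper of the available families and denote its cost by $\gamma(k)$. Then

$$\gamma(k)<2k,\qquad \gamma(k)=\lambda(k)+O(1/k), \tag{4}$$

and $\gamma(k)=\lambda(k)$ for $k=2$ and all sufficiently large even $k$.

For the rest of this section, all $k_i\le\kappa$. Let $\mathcal F_i$ and $\omega_i$ be the family and weight chosen for $u_i$, and let $\mathcal E=\prod\mathcal F_i$. The *support* of $f\in\mathcal Q$ is the set of contexts in $\mathcal E$ at which $f$ is nonzero, and its *weight* is

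$$\|f\|=|\operatorname{supp}f|\prod_i\omega_i.$$

For a subspace $W$, define $\|W\|$ in the same way from the union of the supports of its members. We also use this notation, along with $\mathcal Q$ and $\mathcal D$, for any subcollection of the vectors. A nonzero constant has weight one.

Writing $W_V$ for the result of substituting the finding $V$ for $w_i$, we have

$$\|W\|=\omega_i\sum_{V\in\mathcal F_i}\|W_V\|. \tag{5}$$

Every nonzero minor $f$ satisfies

$$\|f\|\ge1. \tag{6}$$

Indeed, fixing the other vectors suitably turns $f$ into a nonzero form in $w_1$ of rank at most 4. By (3), $f_V\ne0$ for at least $1/\omega_1$ findings $V$. Each $f_V$ is a minor, so (6) follows from (5) by induction.

The key step is that a family of minors with small support has small dimension.

*Lemma 9:* Consider $n$ vectors, and put $P=(3n+1)^{2\kappa}$. Let $Z\subseteq\mathcal D$ be an irreducible closed variety, and let $W\subseteq\mathcal Q$ be a linear subspace of its tangent space at a smooth point. Then $\dim W\le P\,\|W\|$.

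*Proof:* For $J\subseteq[n]$, let $\pi$ be the linear map that fixes the vectors outside $J$ at arbitrary complex points. It maps $Z$ into the closure of the minors in the remaining vectors. The rank of its differential on $Z$ is at most the dimension of the image, so

$$\dim\pi(W)\le4K_J. \tag{7}$$

A tangent vector at a smooth point is a limit of scaled differences of two points of $Z$. Hence $W$ has the following *rank property*: fixing all vectors but one in any member leaves a quadratic form of rank at most 8.

Order monomials lexicographically, with the coordinates of $w_1$ first, then those of $w_2$, and so on. Let $\operatorname{LM}(W)$ be the set of leading monomials of $W$. It has $\dim W$ members. For a set $L$ of monomials, let $L_J$ be the set obtained by deleting from each monomial the vectors outside $J$. We claim that

$$|\operatorname{LM}(W)_J|\le4K_J. \tag{8}$$

Choose integer weights $\alpha_{ia}$ that induce our order on the finitely many monomials of $\mathcal Q$, and rescale $w_{ia}$ by $\theta^{\alpha_{ia}}$. After normalization, each nonzero polynomial tends to its leading monomial as $\theta\to\infty$. Take one member of $W$ for each element of $\operatorname{LM}(W)_J$, rescale it, and set all coordinates outside $J$ to one. The normalized results tend to distinct monomials, so they are linearly independent for large $\theta$. Undoing the rescaling inside $J$ and applying (7) proves (8).

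We now prove the following statement by induction on $n$.

> Let $W\subseteq\mathcal Q$ be any subspace with the rank property, and let $t\ge0$ be an integer. Suppose $L\subseteq\operatorname{LM}(W)$ satisfies $|L_J|\le cK_J$ for all $J$, where $c\le4$ and $c<(1+1/\kappa)^t$. Then $|L|\le(3n+1)^t\|W\|$.

Taking $L=\operatorname{LM}(W)$, $c=4$, and $t=2\kappa$ gives the lemma.

If $t=0$, the condition for $J=\emptyset$ makes $L$ empty. The case $n=0$ is immediate. Otherwise, let $L'=L_{[n-1]}$. For $h\in L'$, let $d_h$ be the number of members of $L$ that extend $h$. Then $d_h\le|L_{\{n\}}|\le4k_n$. Put $L''=\{h:d_h>k_n\}$.

The set $L'$ satisfies the projection bounds with constant $c$. For $J\subseteq[n-1]$,

$$(k_n+1)\,|L''_J|\le|L_{J\cup\{n\}}|\le cK_Jk_n,$$

so $L''$ satisfies them with constant $c/(1+1/\kappa)$.

Regard members of $W$ as polynomials in $w_1,\dots,w_{n-1}$ whose coefficients are quadratic forms in $w_n$. Let $W^h$ be the space of coefficients of $h$ in those members that contain no monomial larger than $h$. Then $\dim W^h\ge d_h$. Every form in $W^h$ has rank at most 8. To see this, substitute $w_{ia}=\theta^{\alpha_{ia}}$ for $i<n$, normalize, and let $\theta\to\infty$.

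If $V\in\operatorname{supp}W^h$, then $h\in\operatorname{LM}(W_V)$. Each $W_V$ inherits the rank property. Thus (3), the induction hypothesis, and (5) give

$$\sum_{h\in L'}\min(d_h,k_n)\le\omega_n\sum_{V\in\mathcal F_n}|L'\cap\operatorname{LM}(W_V)|\le(3n-2)^t\|W\|.$$

The same argument for $L''$, with $t-1$ in place of $t$, gives

$$k_n|L''|\le(3n-2)^{t-1}\|W\|.$$

Since $d_h\le4k_n$, adding the first inequality to three times the second yields

$$|L|\le(3n-2)^{t-1}(3n+1)\|W\|\le(3n+1)^t\|W\|.\qquad\square$$

A bound on dimension does not by itself limit the number of possible supports. To obtain such a limit, we reconstruct a minor from a few of its restrictions. Fix a block of at most $n$ vectors. Let $\mathcal E_B$ be its set of contexts and $\omega_B$ the product of its weights, and keep $P=(3n+1)^{2\kappa}$. For $V\in\mathcal E_B$, let $f_V$ be the result of substituting $V$ in $f$. For $I\subseteq\mathcal E_B$, write $f_I=(f_V)_{V\in I}$.

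*Lemma 10:* There is a finite set $\mathcal R$ of polynomials, depending only on the domain sizes in the block, with the following property. For every minor $f$ in the vectors of the block and any further vectors $w'$, there is a set $I\subseteq\mathcal E_B$ such that

$$\sum_{V\in I}\|f_V\|\le P\,\|f\|, \tag{9}$$

and for every $V\in\mathcal E_B$ some $R\in\mathcal R$ satisfies

$$R(f_V,f_I)=0,\qquad R'(f_V,f_I)\ne0 \tag{10}$$

as polynomials in $w'$. Here $R'$ is the derivative in the first argument.

*Proof:* By condition 1, the evaluations $z_V$, $V\in\mathcal E_B$, embed the space $\mathcal Q$ of the block in $\mathbb C^{\mathcal E_B}$. The map $w'\mapsto f(\cdot,w')$ has an irreducible image, contained in the variety $\mathcal D$ of the block. We show that each irreducible closed $Z\subseteq\mathcal D$ has a finite set $\mathcal R_Z$ that serves all $f$ whose image lies in $Z$. The proof is by induction on $\dim Z$.

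Consider every $I$ for which $z_I$ is a transcendence basis of the function field of $Z$. For each $V$, take the minimal polynomial $R$ of $z_V$ over $\mathbb C(z_I)$ and clear its denominators. This gives finitely many polynomials. In characteristic zero, none of the functions $R'(z_V,z_I)$ vanishes identically on $Z$. Their product therefore defines a proper closed subset $Z'$, which is empty if $\dim Z=0$.

Let $\mathcal R_Z$ consist of these polynomials and the sets already obtained for the irreducible components of $Z'$. If the image of $f$ lies in $Z'$, it lies in one component, and we are done. Otherwise, (10) holds for every transcendence basis $z_I$. It remains to find one that satisfies (9).

Fix the tangent space at a smooth point of $Z$. List the contexts in increasing order of $\|f_V\|$, and put $V$ in $I$ whenever $z_V$ is linearly independent of its predecessors on that space. The projection of $Z$ to $\mathbb C^I$ is then a local analytic isomorphism, so $z_I$ is a transcendence basis.

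For $\tau\ge0$, let $W$ be the subspace of the tangent space on which $z_V=0$ whenever $\|f_V\|\le\tau$. By the construction of $I$ and Lemma 9,

$$\#\{V\in I:\|f_V\|>\tau\}=\dim W\le P\,\omega_B\,\#\{V\in\mathcal E_B:\|f_V\|>\tau\}.$$

Integrating over $\tau$ and using (5) gives (9). □

The next proof recovers a polynomial from a simple root by Newton iteration, as is done in polynomial factoring [7].

*Lemma 11:* Fix $\kappa$ and $n$, and let $r=\lceil m/n\rceil$. There is a constant $C_0=C_0(\kappa,n)$ such that, for every $\tau\ge1$, the nonzero minors of weight at most $\tau$ in $w_1,\dots,w_m$ have at most $\exp(C_0m^3P^r\tau)$ distinct supports.

*Proof:* All implied constants depend only on $\kappa$ and $n$. Divide the vectors into $r$ blocks of size at most $n$. Only finitely many sets $\mathcal R$ can occur.

Given a nonzero minor of weight at most $\tau$, build a tree with this minor at its root. At a node $f$ of depth $j<r$, apply Lemma 10 to block $j+1$. The children of $f$ are the nonzero $f_V$ with $V\in I$. Nodes of depth $r$ are constants.

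By (9), the weights at depth $j$ sum to at most $P^j\tau$. By (6), the tree therefore has at most $\sigma=(r+1)P^r\tau$ nodes. Its *shape* records, at each node of depth less than $r$, the set $I$, the members of $I$ that give children, and the polynomial $R$ for each $V$. Each node has boundedly many choices, so there are $2^{O(\sigma)}$ shapes.

Choose a point $w^0$ at which none of the finitely many polynomials $R'(f_V,f_I)$ in the tree vanishes. For each node $f$ of depth less than $r$ and each context $V$ of its block, put

$$\alpha=f_V(w^0),\qquad \beta=1/R'(f_V,f_I)(w^0),$$

and define

$$g_0=\alpha,\qquad g_{j+1}=g_j-\beta R(g_j,f_I). \tag{11}$$

Let $\mathfrak m$ be the ideal of polynomials vanishing at $w^0$, and put $e_j=g_j-f_V$. Then $e_0\in\mathfrak m$. By (10),

$$e_{j+1}\equiv\big(1-\beta R'(f_V,f_I)\big)e_j\pmod{e_j^2}.$$

The factor in parentheses lies in $\mathfrak m$, so $e_j\in\mathfrak m^{j+1}$. Since $\deg f_V\le2m$, the polynomial $f_V$ is the Taylor expansion of $g_{2m}$ about $w^0$, truncated at degree $2m$. By condition 1, there are also fixed polynomials $q_V$ in the vectors of the block such that $f=\sum_Vq_Vf_V$.

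Thus, for a given shape, the root is reconstructed from $w^0$, the constants at depth $r$, and the numbers $\alpha$ and $\beta$. Treat these $O(m+\sigma)$ numbers as free parameters, and carry out the reconstruction in powers of $w-w^0$. All coefficients are polynomials in the parameters.

Each step of (11) multiplies a bound on their degrees by at most a constant. Truncation does not raise the degrees, and multiplication by $q_V$ adds at most $2n$. There are $2m$ steps on each of $r\le m$ levels. Consequently, the values of the root at the at most $2^{\kappa m}$ contexts of $\mathcal E$ are polynomials of degree $2^{O(m^2)}$ in the parameters.

By Theorem 2, each shape accounts for $2^{O(m^2(m+\sigma))}$ supports. Summing over shapes and using $\sigma\le2mP^r\tau$ proves the lemma. □

*Theorem 12:* For every $\kappa\ge2$ and $\varepsilon>0$, there is a constant $C=C(\kappa,\varepsilon)$ with the following property. Whenever $2\le k_i\le\kappa$ for all $i$, there is a set $H$ of at most

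$$C(1+\varepsilon)^m\prod_{i=1}^m\gamma(k_i)$$

contexts such that, for all finite domains of $x$ and $y$ and every distribution $p$, the two variables are disconnected iff they are independent in every context of $H$. Drawing this many contexts independently and uniformly from $\mathcal E$ yields such a set with probability at least $1-e^{-m}$.

*Proof:* Choose $n$ so large that $P^{1/n}=(3n+1)^{2\kappa/n}<1+\varepsilon$. Put $\Lambda=C_0m^3P^r$, where we may assume $C_0\ge\kappa+1$. Put

$$\Gamma=\prod\gamma(k_i)=|\mathcal E|\prod\omega_i,$$

and draw at least $2\Lambda\Gamma$ contexts.

A support of weight $\tau$ occupies a fraction $\tau/\Gamma$ of $\mathcal E$, so it is missed with probability at most $e^{-2\Lambda\tau}$. By Lemma 11, nonzero minors have at most $e^{\Lambda\tau}$ supports of this weight. There are at most $2^{\kappa m}$ possible weights, and all are at least one by (6). Hence the probability that some nonzero minor vanishes on the whole sample is at most

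$$2^{\kappa m}e^{-\Lambda}\le e^{-m}.$$

Outside this event the sample is decisive, by Lemma 3. Finally, $m^3P^r\le m^3P^{1+m/n}=O\big((1+\varepsilon)^m\big)$. □

*Corollary 13:* The bounds (1) hold. If all $k_i=k$, then

$$\lambda(k)\le\liminf_{m\to\infty}T^{1/m}\le\limsup_{m\to\infty}T^{1/m}\le\gamma(k),$$

and both ends are $2k-2+O(1/k)$. For $k=2$ and every sufficiently large even $k$,

$$\lim_{m\to\infty}T^{1/m}=\frac{2k(k+1)}{k+2}.$$

*Proof:* Combine Theorems 5 and 12 with (4) and the equality stated after it. For the upper bound in (1), choose $\varepsilon$ such that $(1+\varepsilon)\gamma(k)\le2k$ for all $k\le\kappa$. □

## VI. SUMMARY

On finite domains, relatedness and connectedness coincide without any assumption of positivity. When the other variables have bounded domain sizes, one fixed list of $O(2^mK)$ contexts decides the matter for all distributions at once. For $k$-valued variables, the exponential rate $2k$ cannot be lowered by as much as two. The exact rate is $2k(k+1)/(k+2)$ when $k=2$ or $k$ is even and sufficiently large.

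We have not determined the exact rate for the remaining values of $k$. Our lists are random, and we have not estimated the constant $C$ or the threshold on $k$ in Lemma 8.

## APPENDIX

We prove Lemma 8. There is now a single vector, with coordinates $w_1,\dots,w_k$, and we put $S=\sum_a w_a$. The family $\mathcal F$ consists of the subsets of $[k]$ of size $s$ or $s'$, and $V$ is uniform on $\mathcal F$.

Taking $V$ together with its complement in $\{0,\dots,k\}$ identifies $\mathcal F$ with the partitions of $\{0,\dots,k\}$ into parts of sizes $s$ and $s'$. Every difference is therefore nonzero with probability

$$\rho=ss'\Big/\binom{k+1}2,$$

which tends to $1/2$ as $k\to\infty$. Besides condition 1, we must show that

$$\Pr[V\in\operatorname{supp}W]\ge\rho\,\min(\dim W,k)/k \tag{12}$$

for every space $W$ of forms of rank at most 8. We use the following anti-concentration theorem.

*Theorem 14 ([12]; see [9, Theorem 1.3]):* Let $e\in\{1,2\}$. Suppose a polynomial of degree $e$ in independent fair bits, of degree at most one in each bit, has $r$ pairwise disjoint monomials of degree $e$ with nonzero coefficients. Then it vanishes with probability at most $\eta(r)$, for a universal function $\eta$ that tends to zero.

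The theorem is usually stated for real coefficients. The complex case follows by multiplying by a suitable scalar and taking real parts.

Write a quadratic form as $f=\sum_{a,b}c_{ab}w_aw_b$ with $c_{ab}=c_{ba}$. Four distinct indices $(a,a',b,b')$ form a *live quadruple* if

$$c_{ab}-c_{ab'}-c_{a'b}+c_{a'b'}\ne0. \tag{13}$$

For $A\subseteq[k]$, an *$A$-state* is a value of $(|V|,V\cap A)$. If $|A|$ is fixed, the $2^{|A|+1}$ states become equally likely as $k\to\infty$. We need three observations.

*(i) If a set of at least four indices contains no live quadruple, then there are numbers $t_a$ with $c_{ab}=t_a+t_b$ for all distinct $a,b$ in the set.*

Name three of the indices $1,2,3$. By subtracting a suitable array $t_a+t_b$, we may assume that $c_{23}=0$ and that $c_{1a}=0$ for all $a\ne1$. Quadruples containing 1 now give $c_{ab}=c_{ab'}$ for distinct $a,b,b'\ne1$. Hence all off-diagonal entries vanish.

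*(ii) A nonzero quadratic form in $S$ and $w_A=(w_a)_{a\in A}$ is nonzero in some $A$-state.*

Suppose $\alpha S^2+S\,g(w_A)+q(w_A)$ vanishes in all states. Taking $w_A=0$ gives $\alpha=0$. Comparing $S=s$ with $S=s'$ gives $g=0$, and then $q=0$.

*(iii) Let $k\to\infty$. If the number of disjoint live quadruples of $f$ tends to infinity, then $\Pr[f(V)=0]\to0$. Likewise, fix $A$ and an $A$-state. If an affine function of $(w_a)_{a\notin A}$ has a number of disjoint pairs of unequal coefficients that tends to infinity, then its conditional probability of vanishing tends to zero.*

Select a fixed number $r$ of the quadruples, and divide each into the pairs $\{a,a'\}$ and $\{b,b'\}$. Call a pair *split* if $V$ contains exactly one of its members. Given which pairs are split, and given $V$ outside those pairs, the choices within them are independent fair bits. A quadruple with both pairs split contributes a quadratic monomial whose coefficient is twice the expression in (13). The number of such quadruples converges in distribution to a binomial variable with parameters $r$ and $1/4$. Apply Theorem 14 and then let $r\to\infty$. The affine case is the same, with single pairs and parameter $1/2$.

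*Lemma 15:* There is a constant $j$ such that the following holds for all sufficiently large $k$. Every quadratic form $f$ of rank at most 8 with $\Pr[f(V)\ne0]\le\rho$ either is divisible by a difference, or is a quadratic form in $S$ and at most $j$ coordinates.

*Proof:* Otherwise, there is a sequence of counterexamples in which both $j$ and $k$ tend to infinity. We freely pass to subsequences and relabel coordinates.

By (iii), the number of disjoint live quadruples is bounded. So there is a set $A$ of bounded size outside which there is none. By (i), the matrix $(c_{ab}-t_a-t_b)_{a,b\notin A}$ is diagonal for suitable $t_a$. Its rank is at most 10, so adding at most ten indices to $A$ makes it zero. We can now write

$$f=f_0(w_A)+\sum_{a\notin A}w_a\,g_a(S,w_A), \tag{14}$$

where the $g_a$ are linear forms. We may assume that $A$ is the same throughout the sequence.

In each $A$-state $\xi$, (14) is an affine function with coefficients $g_a(\xi)$. Along a subsequence, the largest number of disjoint pairs of unequal coefficients either tends to infinity or stays bounded. Call $\xi$ *active* in the first case and *inactive* in the second. By (iii), $f(V)\ne0$ with conditional probability tending to one in an active state. Since $\rho\to1/2$, at least half of the states are inactive.

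Choose a set $A'\supseteq A$ of bounded size such that, for every inactive $\xi$, the value $g_a(\xi)$ is the same for all $a\notin A'$. The forms $g_a$ with $a\notin A'$ cannot all be equal, because $f$ would then be a form in $S$ and $w_{A'}$. Consider any nonzero form

$$g_a-g_{a'}=tS+\ell_0(w_A),\qquad a,a'\notin A'.$$

It vanishes in all inactive states, so $\ell_0\ne0$. For each of the two values of $S$, it vanishes on at most half of the subsets of $A$, and therefore on exactly half. If $t\ne0$, then $\ell_0$ takes only the two nonzero values $-ts$ and $-ts'$, contrary to $\ell_0(\emptyset)=0$. Thus $t=0$, and $\ell_0$ vanishes on exactly half of the subsets.

It follows that flipping any coordinate that occurs in $\ell_0$ exchanges its zeros and nonzeros. Applied to singletons, this shows that any two nonzero coefficients of $\ell_0$ sum to zero. There are thus at most two of them, and $\ell_0$ is a multiple of a difference $\ell$.

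The inactive states are precisely the zeros of $\ell$, which determine $\ell$. Hence every $g_a-g_{a'}$ with $a,a'\notin A'$ is a multiple of the same $\ell$. Choose a coordinate $w_b$, $b\in A$, that occurs in $\ell$. Eliminating it from (14), we obtain

$$f=\ell g+f_1(S,w_{A'\setminus\{b\}})$$

for a linear form $g$ and a quadratic form $f_1$.

Since $f$ is a counterexample, $f_1\ne0$. By (ii), $f_1$ is nonzero in some state of $A'\setminus\{b\}$. Extend this to an $A'$-state in which $\ell=0$. In that state $f\ne0$, and the state has probability bounded away from zero. It is disjoint from the active states, which contribute $1/2-o(1)$ to $\Pr[f(V)\ne0]$. This contradicts $\Pr[f(V)\neq0]\le\rho=1/2+o(1)$. □

*Proof of Lemma 8:* We first verify condition 1. Suppose $f$ vanishes on $\mathcal F$. Twice the expression in (13) is an alternating sum of the values of $f$ at four sets of size $s$, so there is no live quadruple. By (i),

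$$f=2S\sum_at_aw_a+\sum_a\delta_aw_a^2$$

for some $t_a$ and $\delta_a$. The indicator vectors of sets of any one size strictly between $0$ and $k$ span $\mathbb C^k$. Hence $2st_a+\delta_a=2s't_a+\delta_a=0$ for all $a$, and $f=0$.

We turn to (12). We may assume that $W\ne0$ and $\Pr[V\in\operatorname{supp}W]<\rho$. By Lemma 15, $W$ is covered by finitely many linear spaces, and therefore lies in one of them. There are two cases.

Suppose $W$ consists of forms in $S$ and $w_A$ for one set $A$ of size $j$. Then $\dim W\le(j+1)^2$. By (ii), the left side of (12) is at least $2^{-j-2}$ for large $k$. So (12) holds once $k$ is large enough.

Otherwise, $W=\ell G$, where $\ell=w_b-w_a$ is a difference and $G$ is a space of linear forms of dimension $d\le k$. Let $\mathcal F_\ell$ be the set of findings in $\mathcal F$ at which $\ell\ne0$. By condition 1, no nonzero linear form vanishes on $\mathcal F_\ell$, so this set contains a basis of $\mathbb C^k$.

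Identify $\mathbb C^k$ with $\mathbb C^{\{0,\dots,k\}}$ modulo constant vectors. The permutations of $\{0,\dots,k\}$ that preserve $\{a,b\}$ act linearly on this space. Up to sign, they permute the members of $\mathcal F_\ell$ transitively. Applying a random such permutation to our basis gives a random basis, each member of which is uniform on $\mathcal F_\ell$ up to sign.

At most $k-d$ members of any basis are annihilated by all of $G$. Taking expectations, a fraction at least $d/k$ of $\mathcal F_\ell$ lies in $\operatorname{supp}W$. Since $\mathcal F_\ell$ has probability $\rho$, (12) follows. □
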